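# Amplitude-Based Message Passing Recovers Exactly from an Uninformative Start in Noiseless Complex Gaussian Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

We study AMP.A, the message passing algorithm of Ma, Xu and Maleki for the $\ell_2$-regularized amplitude loss, with $m\approx\delta n$ complex Gaussian measurements. Its known threshold $\delta_{\rm AMP}=64/\pi^2-4\approx2.48$ describes a smoothed iteration, run for a bounded number of steps, from a start already correlated with the signal. We remove all three restrictions. For noiseless data and $\delta>\delta_{\rm AMP}$, the unmodified algorithm converges exactly to the signal, up to phase, with probability tending to one. It does so from a random start of the right norm, and even from a fixed start of that norm orthogonal to the signal. We determine its logarithmic escape time up to $O_P(1)$. We also show that state evolution, after a Gaussian correction of order $n^{-1/2}$ to the initial overlap, is accurate at all times simultaneously. For $\delta<\delta_{\rm AMP}$, no continuation strategy that keeps the norm of the iterates bounded above and below gains any correlation from such a start within $n^c$ iterations. Under Gaussian noise we find the corresponding threshold for escape.

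## 1. Motivation

In phase retrieval one observes
$$y_a=|(Ax_*)_a|,\qquad a=1,\dots,m,$$
and seeks $x_*\in\mathbb C^n$ up to a global phase. For Gaussian $A$, guarantees are known for semidefinite relaxations (Candès et al., 2013) and for non-convex iterations with a spectral start (Netrapalli et al., 2013; Candès et al., 2015). Other results dispense with the spectral start, at the price of logarithmic factors or unspecified constants in $m/n$ (Sun et al., 2018; Chen et al., 2019; Li et al., 2020).

Ma, Xu and Maleki (2018a,b) sought guarantees sharp enough to compare algorithms. They derived AMP.A from the problem
$$\min_x\ \sum_a\big(y_a-|(Ax)_a|\big)^2+\tfrac\mu2\|x\|^2,$$
letting $\mu$ vary along the iterations, a device called continuation. They proved that its state evolution (SE) converges to the signal when $m/n\to\delta>\delta_{\rm AMP}$. The link between SE and the algorithm, however, requires a smoothed nonlinearity and takes $n\to\infty$ before $t\to\infty$. Moreover, zero overlap is invariant under SE, which led them to regard a correlated start as indispensable. Three questions remain.

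- **Q.1** Does the algorithm itself converge to $x_*$ on a given instance?
- **Q.2** Does it need an informative start?
- **Q.3** Could another continuation strategy lower the threshold?

We show that the answer to Q.1 is yes and the answer to Q.2 is no. For uninformative starts the answer to Q.3 is also no, over a polynomial horizon and for iterates of bounded scale.

Mondelli and Venkataramanan (2021) justified spectral initialization for AMP over a fixed number of steps. Ranasinghe et al. (2026) treat discontinuous denoisers, also over a fixed number of steps. Growing horizons were studied by Rush and Venkataramanan (2018) and Li and Wei (2022). Li, Fan and Wei (2023) analyzed a random start for $\mathbb Z_2$ synchronization.

The closest work is Chen, Shen and Xu (2026). They prove that randomly initialized Bayes-optimal AMP for *real* phase retrieval reaches any *fixed* accuracy in $O(\log n)$ steps above its SE threshold. Their nonlinearity is smooth, and their error analysis is built around Bolthausen's stability condition, which bounds the mean square of its derivative. For AMP.A that mean square is infinite at every state with positive variance.

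To our knowledge, ours is the first sharp threshold for exact recovery of a complex signal from an uninformative start. It is the threshold of this family of algorithms, not of all efficient ones: the Bayes-optimal SE has threshold about $2.03$ (Maillard et al., 2020).

## 2. AMP.A Algorithm

We use an equivalent rescaling of the original model. Let $m=\lceil\delta n\rceil$ and $\|x_*\|=1$, and let $A$ have i.i.d. $\mathcal{CN}(0,1)$ entries. Put $z=Ax_*$ and $y=|z|$.

On $\mathbb C^n$ we use the Euclidean inner product. On $\mathbb C^m$ we write $\langle u\rangle$ for the average of the entries, $\langle u,v\rangle=\langle\bar uv\rangle$ and $\|u\|^2=\langle|u|^2\rangle$. Adjoints for these inner products are marked by $\dagger$, so $A^\dagger=A^{\rm H}/m$.

Let $\mathrm{ph}(p)=p/|p|$ and $g(p,y)=y\,\mathrm{ph}(p)-p$. Starting from $x^0$ and $g^{-1}=0$, the iteration is
$$
\begin{aligned}
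p^t&=Ax^t-\frac{c_{t-1}}{\delta}\,g^{t-1},& g^t&=g(p^t,y),\\
x^{t+1}&=c_t\big(A^\dagger g^t-d_tx^t\big),& d_t&=\Big\langle\frac{y}{2|p^t|}\Big\rangle-1.
\end{aligned}\tag{1}
$$
The regularization parameter enters only through the scalar $c_t$. A *continuation strategy* is any rule that selects a nonzero real $c_t$ from $y$, the iterates so far, and $A^\dagger g^t$. By *AMP.A* we mean the strategy $c_t\equiv2$ chosen by Ma et al.

We follow the iterates through
$$\alpha_t=\langle x_*,x^t\rangle,\qquad \sigma_t=\|x^t-\alpha_tx_*\|.$$

**Definition 1 (state evolution).** Let $Z,G$ be independent $\mathcal{CN}(0,1)$ variables, $Y=|Z|$ and $P=\alpha Z+\sigma G$. Set
$$
\psi(\alpha,\sigma)=\mathbb E\big[\overline{\mathrm{ph}(Z)}\,\mathrm{ph}(P)\big]=\int_0^{\pi/2}\frac{\alpha\sin^2\vartheta\,d\vartheta}{\sqrt{|\alpha|^2\sin^2\vartheta+\sigma^2}},
$$
$$
\gamma(\alpha,\sigma)^2=\mathbb E(Y-|P|)^2=1+|\alpha|^2+\sigma^2-\int_0^{\pi/2}\frac{(2|\alpha|^2\sin^2\vartheta+\sigma^2)\,d\vartheta}{\sqrt{|\alpha|^2\sin^2\vartheta+\sigma^2}}.
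$$
The SE map is $\Psi=(\psi,\,2\gamma/\sqrt\delta)$. Its *basin* is the set of states from which $|\alpha|\to1$ and $\sigma\to0$ under iteration.

The integral formulas are due to Ma et al. (2018a). We also use their Theorem 2:

> **(SE)** If $\delta>\delta_{\rm AMP}$, the basin contains every state with $0<|\alpha|\le1$ and $\sigma\le1$.

## 3. Main results

Throughout, $x^0$ is deterministic, $n\to\infty$, and $\sigma_0\to\sigma_\circ>0$. A random start independent of $A$ is covered by conditioning on it.

### 3.1 Convergence for the noiseless model

For $\delta>\delta_{\rm AMP}$ define
$$\lambda=\frac{\pi}{16}\Big(\pi+\sqrt{\pi^2+4\delta-16}\Big)>1,\qquad t_n=\frac{\log n}{2\log\lambda}.$$
Let $(0,\bar\sigma_t)=\Psi^t(0,\sigma_0)$ and $\Pi_t=\prod_{j<t}\pi/(4\bar\sigma_j)$, and put
$$V=\lim_{n\to\infty}\frac4\delta\sum_{t\ge0}\frac{2-\frac{3\pi}4\bar\sigma_t+\bar\sigma_t^2}{\Pi_{t+1}^2}\in(0,\infty).$$

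**Theorem 1 (exact recovery).** *Let $\delta>\delta_{\rm AMP}$, $|\alpha_0|\le1$ and $\sigma_\circ\le1$. The value $\alpha_0=0$ is allowed. Then AMP.A has the following properties.*

*(a) With probability tending to one, $x^t\to e^{\mathrm i\theta}x_*$ as $t\to\infty$, for some $\theta$. For each $q\in(\sqrt{2/\delta},1)$,*
$$\sup_{t\ge0}\ q^{\,t_n-t}\,\|x^t-e^{\mathrm i\theta}x_*\|=O_P(1).$$

*(b) There are random variables $N_n\Rightarrow\mathcal{CN}(0,V)$ such that, in probability,*
$$\sup_{t\ge0}\Big|(\alpha_t,\sigma_t)-\Psi^t\big(\alpha_0+N_n/\sqrt n,\ \sigma_0\big)\Big|\to0.\tag{2}$$

*(c) If $\alpha_0=O(n^{-1/2})$ and $\varepsilon\in(0,1)$, the first time at which $\min_\theta\|x^t-e^{\mathrm i\theta}x_*\|\le\varepsilon$ is $t_n+O_P(1)$.*

**Theorem 2 (exact recovery inside the basin).** *Let $\delta>2$, and suppose that $(\alpha_0,\sigma_0)$ converges to a point of the basin. Then, with probability tending to one, AMP.A converges linearly to $e^{\mathrm i\theta}x_*$ for some $\theta$.*

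Two comments are in order.

1. In both theorems $t\to\infty$ on a fixed instance. There is no smoothing, truncation, damping or sample splitting.
2. By (2), the algorithm generates an overlap of order $n^{-1/2}$ by itself and then amplifies it. Above $\delta_{\rm AMP}$, an informative start saves about $t_n$ iterations and is otherwise unnecessary.

### 3.2 Limits of continuation

**Theorem 3 (failure below the threshold).** *There is an absolute constant $c>0$ with the following property. Let $\delta<\delta_{\rm AMP}$, $\alpha_0\to0$ and $K>1$. Run (1) with any continuation strategy, and let $\tau_K$ be the first time at which $\|x^t\|\notin[1/K,K]$. Then, in probability,*
$$\max_{t<\min(\tau_K,\,n^c)}\frac{|\langle x_*,x^t\rangle|}{\|x^t\|}\to0.\tag{3}$$
*For AMP.A with $2\le\delta<\delta_{\rm AMP}$ and $\sigma_\circ\le1$, we have $\mathbb P(\tau_K\ge n^c)\to1$ when $K$ is large.*

### 3.3 Noisy measurements

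Now add independent $\mathcal N(0,\sigma_w^2)$ noise to each $y_a$. In Definition 1, $\gamma^2$ becomes $\gamma^2+\sigma_w^2$ and $\psi$ is unchanged.

**Theorem 4 (escape threshold under noise).** *Let $\delta_w=64(1+\sigma_w^2)/\pi^2-4$, $\alpha_0=O(n^{-1/2})$ and $\sigma_\circ\le1$.*

*(a) If $\delta<\delta_w$, then (3) holds for every continuation strategy.*

*(b) If $\delta>\delta_w$, then $\bar\sigma_t$ tends to some $\sigma_*<\pi/4$. Define $t_n$ using $\lambda=\pi/(4\sigma_*)$. The overlap of AMP.A first exceeds a small positive constant at time $t_n+O_P(1)$. For each fixed $k$, (2) holds over $t\le t_n+k$, with $\sigma_w^2$ added to each numerator in $V$.*

## 4. Intuition of the proof

Conditionally on the past, $p^t$ contains a fresh Gaussian vector. Its size is the distance of $x^t$ from the span of $x_*$ and the earlier iterates. We show that this distance stays comparable to $\sigma_t$, even when $\sigma_t$ is polynomially small.

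The fresh component has two uses. It keeps the singular average $d_t$ under control. It also makes errors propagate through a Gaussian convolution of $g$ rather than through $g$ itself. While the overlap is small, that convolution is a strict contraction, because only part of the energy of $g$ is linear. Near the solution it is neutral in relative terms.

This carries the analysis down to $\sigma_t\approx n^{-2}$, where the iteration is smooth. Its linearization there is a rank-one perturbation of the optimally tuned heavy-ball method of Polyak (1964), and the perturbation creates no outlying eigenvalue.

The Gaussian shift in (2) is analogous to the classical exit law from an unstable equilibrium under small noise (Day, 1995).

## 5. Future work

Theorem 3 says nothing about times beyond $n^c$, and we do not treat $\delta=\delta_{\rm AMP}$. Under noise we follow only a bounded number of steps after the escape. Since $d_t$ is heavy-tailed, the long-run behavior in that case may differ from SE. Non-Gaussian sensing matrices would require a replacement for the conditioning argument.

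## Appendix A. One step of the algorithm

Appendices A–C concern the noiseless model. Let $L=\log n$ and fix a horizon $T\in[L,n^{c}]$, where $c$ is a small absolute constant. Constants in $\lesssim$ may depend on $\delta$ and on the constant $K$ below. The notation $\tilde O$ hides, in addition, an absolute power of $T$. We take $c$ so small that all such factors are at most $n^{1/100}$.

### A.1 Properties of the SE map

Put $\Delta=|1-|\alpha||$ and
$$f(\alpha,\sigma)=\gamma^{-2}\,\mathbb E\big|\mathbb E[g(P,Y)\mid Z]\big|^2 .$$

**Lemma 1.** *For $\sigma>0$ the following hold.*

1. *$\psi/\alpha$ and $\gamma$ are smooth positive functions of $(|\alpha|^2,\sigma)$. We have $\psi/\alpha\le\pi/(4\sigma)$, with equality at $\alpha=0$, and $\gamma(0,\sigma)^2=(\sigma-\pi/4)^2+1-\pi^2/16$.*
2. *$\sigma\lesssim\gamma\le\Delta+\sigma$. The function $f$ is continuous, $f<1$, and $f=O(|\alpha|^2)$ locally uniformly in $\sigma$.*
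3. *As $(\Delta,\sigma)\to0$, we have $1-|\psi|=O(\sigma^{3/2})$, $\gamma^2\sim\Delta^2+\sigma^2/2$ and $f=O(\Delta^2/\sigma^2+\sigma)$.*

*Proof.* Part 1 is read off the integrals.

Write $\mathbb E\,\mathrm{ph}(\omega+G)=\mathrm{ph}(\omega)J(|\omega|)$, where $J(r)=O(r)$ and $0\le1-J(r)\lesssim r^{-3/2}$. Then
$$|\psi|=\mathbb EJ(|\alpha|Y/\sigma),\qquad \big|\mathbb E[g\mid Z]\big|=Y\big|J(|\alpha|Y/\sigma)-|\alpha|\big|.$$
Since $\mathbb EY^{-3/2}<\infty$, these identities give the estimates of $\psi$ and $f$. We have $f<1$ because $g$ depends on $G$.

The variance of $|\omega+G|$ is bounded below, and $|Y-|P||\le\Delta Y+\sigma|G|$. This gives both bounds on $\gamma$. Its expansion follows by linearizing $|P|$ and using dominated convergence. ∎

### A.2 Gaussian conditioning

We use the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), in a Gram–Schmidt form close to those of Lu (2021), Li and Wei (2022) and Chen et al. (2026).

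Take $x_*=e_1$, and write $A=[z,B]$ and $x^t=(\alpha_t,h^t)$. Orthonormalize $h^0,h^1,\dots$ into $q_0,q_1,\dots$, and $g^0,g^1,\dots$ into $r_0,r_1,\dots$. Degenerate cases are resolved by any fixed rule. Let $Q_t$ and $R_t$ project onto the spans of the first $t+1$ of these vectors.

With independent auxiliary vectors $\xi_t'\sim\mathcal{CN}(0,I_m)$ and $\eta_t'\sim\mathcal{CN}(0,I_{n-1}/m)$, set
$$\xi_t=(I-R_{t-1})Bq_t+R_{t-1}\xi'_t,\qquad \eta_t=(I-Q_t)B^\dagger r_t+Q_t\eta'_t.$$
At each stage the unexplored block of $B$ is a fresh Gaussian matrix. Hence $z,\xi_0,\eta_0,\xi_1,\dots$ are independent, and $\xi_t,\eta_t$ have the laws of $\xi'_t,\eta'_t$.

For $i,j\le T$ define linear maps, vanishing off the indicated spans, by
$$\Xi q_j=\xi_j,\qquad Hr_i=\eta_i,\qquad Eq_j=\sum_iE_{ij}r_i,$$
where $E_{ij}=\langle r_i,\xi_j\rangle$ for $i<j$ and $E_{ij}=\langle\eta_i,q_j\rangle$ for $i\ge j$.

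The entry $\langle r_i,Bq_j\rangle$ equals $\langle\eta_i,q_j\rangle$ for $i<j$ and $\langle r_i,\xi_j\rangle$ for $i\ge j$. Therefore
$$Bq_j=(\Xi+H^\dagger-E)q_j,\qquad B^\dagger r_i=(H+\Xi^\dagger-E^\dagger)r_i.\tag{4}$$
Each $E_{ij}$ is $\mathcal{CN}(0,1/m)$. So, with probability tending to one,
$$\|E\|+\|H^\dagger H-\delta^{-1}R_T\|=\tilde O(n^{-1/2}).\tag{5}$$

Let $\mathcal F_t$ be generated by $z$ and $(\xi_j,\eta_j)_{j<t}$. Write $h^t=\check h^t+s_tq_t$ with $\check h^t=Q_{t-1}h^t$. Then
$$p^t=w^t+s_t(I-R_{t-1})\xi_t,\qquad w^t=W^t+v^t,\qquad W^t=\alpha_tz+\Xi\check h^t.\tag{6}$$
These equations define $w^t$ and $v^t$. Both are $\mathcal F_t$-measurable, and $v^t$ lies in the range of $R_{t-1}$.

Let $\rho_t=\|v^t\|/\sigma_t$, so that $\rho_0=0$. Let $\Gamma_t$ be the Gram matrix of $(h^j/\sigma_j)_{j\le t}$. Note that $s_t^2\ge\lambda_{\min}(\Gamma_t)\sigma_t^2$.

### A.3 The one-step estimate

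Call time $t$ *$K$-regular* if $\Gamma_t\succeq K^{-2}I$ and, for all $j\le t$,
$$|\alpha_j|\le K,\qquad n^{-3}\le\sigma_j\le K,\qquad \Delta_j\le K\sigma_j,\qquad \rho_j\le n^{-2/5}.$$
Subscripts on $\Delta,\psi,\gamma,f$ denote evaluation at the actual state $(\alpha_j,\sigma_j)$. Put
$$\epsilon_t=\min(n^{-1/2},\,n^{-3/10}\sigma_t),\qquad e_t=\rho_t+\epsilon_t/\sigma_t .$$

**Proposition 1.** *Fix $K$. With probability tending to one, the following hold at every $K$-regular time $t<T$.*

*(a) $\alpha_{t+1}=\frac{c_t}2\big(\psi_t+\tilde O(e_t)\sigma_t\big)$ and $\sigma_{t+1}=\frac{|c_t|}{\sqrt\delta}\gamma_t\big(1+\tilde O(e_t)\big)$.*

*(b) $\lambda_{\min}(\Gamma_{t+1})\ge\prod_{j\le t}(1-f_j)-\tilde O(n^{-2/5})$.*

*(c) $\rho_{t+1}\le M_t\rho_t+\tilde O(n^{-1/2})$, where $M_t\lesssim1$. Furthermore:*

- *If $|\alpha_t|$ and $\|\check h^t\|/\sigma_t$ are small enough in terms of $K$, then $M_t\le M(K)<1$.*
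- *For any $\varepsilon>0$, if $\sigma_t$ and $\Delta_t/\sigma_t$ are small enough in terms of $K$ and $\varepsilon$, then $M_t\le1+\varepsilon$.*

*Proof.* We argue by induction on $t$. We drop the time index and write $R=R_{t-1}$. Regularity gives $s\asymp\sigma\asymp\gamma$.

**Step 1: pointwise bounds.** Define entrywise
$$\Lambda=1+y+|\Xi\check h|/\sigma,\qquad \nu=|v|/\sigma.$$
Put $g_s(\omega)=\mathbb Eg(\omega+sG,y)$ and $\phi_s(\omega)=\mathbb E|\omega+sG|^{-1}$. The Wirtinger derivative of $g_s$ is $\partial g_s=y\phi_s/2-1$. Direct integration gives
$$\phi_s\asymp\frac1{|\omega|+s},\qquad|\nabla\phi_s|\lesssim\phi_s^2,\qquad\mathbb E\frac{1+|G|^2}{\max(|\omega+sG|,n^{-20})^2}\lesssim L\phi_s^2.\tag{7}$$
Since $\Delta\le K\sigma$, for every $\omega$ we have
$$|g(\omega,y)|=|y-|\omega||\lesssim\sigma\Lambda+|\omega-W|,\qquad \phi_s(\omega)\lesssim\frac{\Lambda+|\omega-W|/\sigma}{y+\sigma}.\tag{8}$$
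Now use the inequality $|\mathrm{ph}(p)-\mathrm{ph}(p')|\le2|p-p'|/|p|$ and the fact, from (7), that $1/\phi_s$ is Lipschitz. They give
$$|g_s(w)-g_s(W)|\lesssim\Lambda|v|,\qquad|\partial g_s(w)-\partial g_s(W)|\lesssim\frac{\sigma\Lambda(\Lambda+\nu)\nu}{y+\sigma}.\tag{9}$$

**Step 2: a uniform law of large numbers.** The variables $y_a^2$ are exponential. So, with probability tending to one, all entries of $y$ and of the $\xi_j$ have modulus at most $L$, and
$$\min_ay_a\ge\frac1{L\sqrt n},\qquad\langle y^{-2}\rangle\le L^2.\tag{10}$$
In particular $\Lambda=\tilde O(1)$.

Consider the following functions of the i.i.d. rows $(z_a,\xi_{0,a},\dots,\xi_{T,a})$. Here $P=\alpha z+\Xi h$, and $P',\sigma'$ correspond to a second choice of parameters.

- Monomials of degree at most 8 in $y$, $\mathrm{ph}(z)$, $\Xi b$ and their conjugates, where $\|b\|=1$.
- Such monomials multiplied by $g_s(W)/\sigma$ or by $g(P,y)/\sigma$.
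- The product $\overline{g(P,y)}\,g(P',y)/(\sigma\sigma')$.
- The function $(\partial g_s(W)+\frac12)/\sigma$.

We claim that each empirical average is within $\tilde O(n^{-1/2})$ of its expectation, uniformly over the parameters allowed by regularity. The parameters are $\alpha$, $s$ and the coordinates of the vectors in the basis $(q_j)$, so there are $O(T)$ of them.

Truncate each row according to the entry bounds above and the lower bound on $y_a$. By (8), the first three kinds are then $\tilde O(1)$. The fourth is $\tilde O(1/y)$, so it has variance $\tilde O(1)$ and supremum $\tilde O(\sqrt n)$. The truncation changes each expectation by $\tilde O(n^{-1/2})$. Bernstein's inequality now proves the claim on a polynomially fine grid of $e^{O(TL)}$ parameter values.

The functions have polynomial Lipschitz constants in the parameters, except at rows where $|P|$ or $|P'|$ is below $n^{-10}$. The same union bound shows that such rows form a fraction $\tilde O(n^{-1/2})$. This proves the claim.

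Let $d=\mathbb E[Y/(2|P|)]-1$, computed at $(\alpha,\sigma)$. Gaussian integration by parts evaluates the expectations. Up to errors $\tilde O(n^{-1/2})\sigma$, we obtain
$$\langle\partial g_s(W)\rangle=d,\qquad Q_{t-1}\Xi^\dagger g_s(W)=d\,\check h,\qquad\langle z,g_s(W)\rangle=\alpha d+\psi/2.\tag{11}$$

Finally, put $\chi=\|\Lambda^2\sigma/(y+\sigma)\|$. By (10), $\chi=\tilde O(\sigma)$. Also $\langle\Lambda^8\rangle\lesssim1$, and only a fraction $\sigma+o(1)$ of the $y_a$ can lie below $\sqrt\sigma$. Hence $\chi\lesssim\sigma^{1/4}+o(1)$.

**Step 3: averaging over the fresh Gaussian.** Let $\ell_a=R_{aa}$. Step 6 at the earlier times shows that the Gram matrix of $(g^j/\|g^j\|)_{j<t}$ is, up to signs, within $o(1)$ of a principal submatrix of $\Gamma_t$. It is therefore bounded below. By (6) and (8), $|g^j_a|=\tilde O(n^{1/10})\|g^j\|$. Thus
$$\ell_a\lesssim\frac1m\sum_{j<t}\frac{|g^j_a|^2}{\|g^j\|^2}=\tilde O(n^{-4/5}),\qquad\langle\ell\rangle\le T/m.$$

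Given $\mathcal F_t$, the entry $p_a$ is $\mathcal{CN}(w_a,s^2(1-\ell_a))$, and the correlation matrix of $p$ has norm at most 2. Let $F_a$ be $\mathcal F_t$-measurable functions, and put $b_a^2=\mathbb E_G|F_a(w_a+sG)|^2$. Then
$$\langle F(p)\rangle=\langle\mathbb E_GF(w+sG)\rangle+\tilde O(n^{-1/2})\|b\|.\tag{12}$$
To see this, note that the $\chi^2$-divergence of $\mathcal{CN}(0,1-\ell)$ from $\mathcal{CN}(0,1)$ is $O(\ell^2)$. The conditional mean is therefore off by $O(\langle\ell b\rangle)$. For the variance, expand each $F_a$ in complex Hermite polynomials. A Schur product with a correlation matrix does not increase the operator norm, so the conditional variance is $O(\|b\|^2/m)$. Markov's inequality gives (12).

We apply Markov's inequality $O(T^2)$ times in all, each time at $T^3$ times the conditional mean. The total failure probability tends to zero.

We also need to compare $g^t$ with $g(P,y)$, where $P=W+s\xi_t$. Outside an event of probability $me^{-L^2}$, the difference $|p-P|$ is bounded entrywise by the $\mathcal F_t$-measurable vector $\bar v=|v|+sL\sqrt\ell+n^{-10}$. Then
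$$|g^t-g(P,y)|\le\bar v+2y\min(1,\bar v/|P|).$$
By (7), (8) and Markov's inequality,
$$\|g^t-g(P,y)\|=\tilde O(\rho+n^{-1/2})\,\sigma.\tag{13}$$

**Step 4: the divergence.** Apply (12) to $F(p)=(y/|p|-1)\mathbf 1\{|p|>n^{-20}\}$. The cutoff is active at some entry with conditional probability $O(n^{-30})$, and it changes the mean by $O(n^{-10})$.

By (7) and (8), $b=\tilde O\big((1+\nu^2)\sigma/(y+\sigma)\big)$. Moreover $\|\nu^2\|\le\sqrt m\rho^2$, and (10) gives $\sigma/(y+\sigma)=\tilde O(\min(1,\sigma\sqrt n))$. Since $\rho\le n^{-2/5}$, we conclude that
$$d_t=\langle\partial g_s(w)\rangle+\tilde O(\epsilon)=d+O(\chi\rho)+\tilde O(\epsilon).\tag{14}$$
The second equality uses (9) and (11).

Similarly, (9), (11) and (12) give $\langle z,g^t\rangle=\alpha d+\psi/2+\tilde O(e)\sigma$. As $\alpha_{t+1}=c_t(\langle z,g^t\rangle-d_t\alpha)$, the first half of (a) follows.

**Step 5: the residual.** Let $U=\Xi^\dagger g^t-d_th$. Its coordinates along $q_j$ with $j>t$ are $\tilde O(n^{-1/2})\sigma$, by (5).

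For $j=t$, replace $\xi_t$ by $(p-w)/s$, at a cost $\tilde O(n^{-1/2})\sigma$. Then (12) and integration by parts give
$$\langle\xi_t,g^t\rangle=s\langle\partial g_s(w)\rangle+\tilde O(n^{-1/2})\sigma.$$
By (14), this cancels $sd_t$ to the same accuracy.

For $j<t$ we use (11), (12) and (14). Altogether,
$$\|U\|\le\sup_{\|b\|=1}\mathrm{Re}\langle\Xi b,\,g_s(w)-g_s(W)\rangle+O(\chi\rho\|\check h\|)+\tilde O(n^{-1/2})\sigma.$$
By (9) and Step 2, this yields
$$\|U\|\le\kappa\|v\|+\tilde O(n^{-1/2})\sigma\quad\text{with }\kappa\lesssim1.\tag{15}$$

We now sharpen $\kappa$ in the two cases of (c). In both, $\chi\|\check h\|/\sigma$ is as small as we wish.

Fix a small $\tau>0$. Call a row *good* if $\tau\le y\le1/\tau$, $|\Xi\check h|\le\|\check h\|/\tau$ and $\nu\le n^{-1/10}$. The other rows form a fraction $O(\tau^2)+o(1)$. By (9) and Hölder's inequality, their contribution to $\kappa$ tends to zero with $\tau$.

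On good rows, the real derivative of $g_s$ along the segment from $W$ to $w$ is arbitrarily close to a self-adjoint map $D$, once the quantities in (c) are small enough. Hence $\kappa$ exceeds $\sup_b\|D\,\Xi b\|$ by an arbitrarily small amount. Step 2 evaluates this supremum.

- In the first case the segment is close to $0$ and $s$ is close to $\sigma$. So $D$ is multiplication by
$$D_\sigma(y)=\frac{\sqrt\pi\,y}{2\sigma}-1.$$
Here $\sigma^2\mathbb ED_\sigma(Y)^2=\gamma(0,\sigma)^2-(1-\pi/4)$. Thus $\kappa\sigma/\gamma$ is bounded by a constant smaller than 1.
- In the second case the segment is close to $yu$, where $u=\mathrm{ph}(\alpha z)$, and $s$ is small. So $D\omega=-u\,\mathrm{Re}(\bar u\omega)$ and $\mathbb E|DG|^2=1/2$. By Lemma 1, $\kappa\sigma/\gamma\le1+\varepsilon/2$.

**Step 6: conclusion.** By (4) and (5),
$$h^{t+1}=c_t\big(Hg^t+U+\tilde O(n^{-1/2})\sigma\big).\tag{16}$$
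Together with (13), (15) and Step 2, this proves the second half of (a).

From (4) and (6),
$$v^{t+1}=H^\dagger h^{t+1}-\frac{c_t}\delta g^t-Eh^{t+1}+s_{t+1}R_t\xi_{t+1}=c_tH^\dagger U+\tilde O(n^{-1/2})\sigma_{t+1}.$$
This proves (c), with $M_t=(1+o(1))\kappa\sigma/\gamma$.

For (b), let $(G_j)_{j\le t}$ be circular Gaussian variables with Gram matrix $\Gamma_t$, independent of $Z$. Put $\mathsf g_j=g(\alpha_jZ+\sigma_jG_j,Y)/\gamma_j$. By (13), (16) and Step 2, up to signs and an error $\tilde O(n^{-2/5})$, the matrix $\Gamma_{t+1}$ is block diagonal with blocks $1$ and $(\mathbb E\bar{\mathsf g}_i\mathsf g_j)_{ij}$. The off-diagonal block is small because the numbers $\langle\eta_i,q_0\rangle$ are entries of $E$.

Suppose $\Gamma_t\succeq\mathrm{diag}(\omega_j)$ with all $\omega_j\ge0$. Then we may write $G_j=G_j'+\sqrt{\omega_j}\,G_j''$, where the $G_j''$ are i.i.d. standard and independent of $G'$. Given $(Z,G')$, the $\mathsf g_j$ are independent. The Hermite expansion gives
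$$\mathbb E\,\mathrm{Var}(\mathsf g_j\mid Z,G')\ge\omega_j\,\mathbb E\,\mathrm{Var}(\mathsf g_j\mid Z)=\omega_j(1-f_j).$$
Hence
$$\Gamma_{t+1}\succeq\mathrm{diag}\big(1,\omega_0(1-f_0),\dots,\omega_t(1-f_t)\big)-\tilde O(n^{-2/5})I.$$
Iterate this from $\Gamma_0=1$. The errors only add, so (b) follows. If a diagonal entry becomes negative along the way, (b) is trivial. ∎

## Appendix B. Local convergence

**Proposition 2.** *Let $\delta>2$, $c_t\equiv2$ and $q\in(\sqrt{2/\delta},1)$. With probability tending to one, the following holds. Whenever $(x^t,g^{t-1})$ is at distance $r\le n^{-3/2}$ from the circle $\{(e^{\mathrm i\theta}x_*,0)\}$, there is $\theta$ such that*
$$\|x^{t+k}-e^{\mathrm i\theta}x_*\|\le n^{o(1)}q^kr\quad\text{for all }k\ge0.$$

*Proof.* The circle consists of fixed points, and the iteration commutes with global phases. We may therefore assume that the nearest point is $(x_*,0)$. Let $\beta=2/\delta$ and $u=\mathrm{ph}(z)$.

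*Linearization.* Put $\mathcal M\mathsf e=\mathrm{Re}(\bar u\,A\mathsf e)$. To first order, the error $\mathsf e_k=x^{t+k}-x_*$ and the vector $g^{t+k}=u\omega_k$, where $\omega_k$ is real, satisfy
$$\omega_k=-\mathcal M\mathsf e_k+\beta\omega_{k-1},\qquad \mathsf e_{k+1}=\mathsf e_k+2A^\dagger(u\omega_k)-\langle\omega_k/y\rangle x_*.$$
Here $\omega_{-1}=\mathrm{Re}(\bar ug^{t-1})$. The component of $\mathsf e_k$ along $\mathrm ix_*$ is conserved, and it vanishes initially. Eliminating $\omega_k$ gives, for $k\ge1$,
$$\mathsf e_{k+1}=(1+\beta-S)\mathsf e_k-\beta \mathsf e_{k-1},\qquad S=\begin{pmatrix}\langle\tilde y,y\rangle&\langle\tilde y,\mathcal M_1\,\cdot\,\rangle\\2\mathcal M_1^\dagger y&2\mathcal M_1^\dagger\mathcal M_1\end{pmatrix}.\tag{17}$$
In this formula $\tilde y=2y-1/y$, and $\mathcal M_1$ is the restriction of $\mathcal M$ to $x_*^\perp\cong\mathbb R^{2n-2}$. It has i.i.d. $\mathcal N(0,1/2)$ entries and is independent of $y$. We have $\langle\tilde y,y\rangle\to1$, and $\|\tilde y\|\lesssim L$ by (10).

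*Spectrum of $S$.* We use the Marchenko–Pastur law and the convergence of the extreme eigenvalues (Bai and Silverstein, 2010). The spectrum of $2\mathcal M_1^\dagger\mathcal M_1$ lies within $o(1)$ of
$$I_\beta=[(1-\sqrt\beta)^2,(1+\sqrt\beta)^2].$$
Its limiting Stieltjes transform $\mathfrak m(\zeta)$ satisfies $1/\mathfrak m=1-\beta-\zeta-\beta\zeta\mathfrak m$.

For $\zeta$ away from $I_\beta$, the Schur complement of the lower block of $S-\zeta$ is
$$\langle\tilde y,y\rangle-\zeta-\langle\tilde y,F_\zeta y\rangle,\qquad F_\zeta=2\mathcal M_1(2\mathcal M_1^\dagger\mathcal M_1-\zeta)^{-1}\mathcal M_1^\dagger.$$
The matrix $F_\zeta$ is bounded, orthogonally invariant in law, and independent of $y$. Given $y$ and the spectrum, $\langle\tilde y,F_\zeta y\rangle$ therefore has mean $\langle\tilde y,y\rangle\,\mathrm{tr}F_\zeta/m$ and variance $O(L^2/m)$. Also $\mathrm{tr}F_\zeta/m\to\beta(1+\zeta\mathfrak m)$.

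So the Schur complement tends to $1/\mathfrak m(\zeta)$, whose modulus is at least $\mathrm{dist}(\zeta,I_\beta)$. Integrating the variance over a contour and applying Cauchy's formula makes this convergence uniform outside any fixed neighborhood of $I_\beta$. In that region $S-\zeta$ is invertible, and $\|(S-\zeta)^{-1}\|\lesssim L$.

For $\zeta\in I_\beta$, both roots of $X^2-(1+\beta-\zeta)X+\beta$ have modulus $\sqrt\beta$. Fix $q_1\in(\sqrt\beta,q)$, and apply Cauchy's formula to (17) on a contour close to $I_\beta$. After $k$ steps the linearized state has norm at most $L^{O(1)}q_1^kr$.

*Nonlinear terms.* Within distance $n^{-5/4}$ of $(x_*,0)$ we have $\max_a|p_a-z_a|\lesssim n^{-3/4}$, which is $o(\min_ay_a)$ by (10). The iteration is therefore smooth there, with first derivative $O(L)$ and second derivative $O(nL^2)$.

Over $k=\lceil\sqrt L\rceil$ steps, the orbit differs from its linearization by at most $n^{1+o(1)}r^2$. After these steps its distance to the circle is at most $q^kr$, and in between it moves by at most $n^{o(1)}r$. Recenter at the nearest point of the circle and repeat. The displacements are summable, which proves the claim. ∎

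## Appendix C. Proofs of Theorems 1–3

### C.1 Proof of Theorem 3

Take $T=\lfloor n^c\rfloor$ and put $\varrho_t=|\alpha_t|/\sigma_t$. We show by induction that every $t\le T$ with $t<\tau_K$ is regular, with a constant depending only on $K$, and that
$$\rho_t=\tilde O(n^{-1/2}),\qquad\varrho_t\le\vartheta^t\varrho_0+\tilde O(n^{-1/2}).$$
Here $\vartheta\in(\sqrt{\delta/\delta_{\rm AMP}},1)$ is fixed.

By Lemma 1, $|\psi_t|\le\pi\varrho_t/4$ and $\gamma_t^2\ge1-\pi^2/16-o(1)$. In Proposition 1(a), the factor $c_t$ cancels from the ratio. Therefore
$$\varrho_{t+1}\le\Big(\frac{\pi\sqrt\delta}{8\sqrt{1-\pi^2/16}}+o(1)\Big)\varrho_t+\tilde O(n^{-1/2}).$$
The constant in parentheses equals $\sqrt{\delta/\delta_{\rm AMP}}$.

It follows that $\sum_jf_j\lesssim\sum_j\varrho_j^2=o(1)$. By Proposition 1(b), $\lambda_{\min}(\Gamma_{t+1})=1-o(1)$, and hence $\|\check h^{t+1}\|=o(\sigma_{t+1})$. The contracting case of Proposition 1(c) then maintains the bound on $\rho$. This proves (3).

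For AMP.A, Proposition 1(a) also gives $\sigma_{t+1}=\varphi(\sigma_t)+o(1)$, where
$$\varphi(\sigma)=2\gamma(0,\sigma)/\sqrt\delta.$$
When $\delta\ge2$, $\varphi$ maps $[0,\pi/2]$ into a compact subset of $(0,\pi/2)$. So the norm stays bounded above and below. ∎

### C.2 Escape from zero overlap

From now on $c_t\equiv2$ and $T=\lceil L^2\rceil$, so $\tilde O$ hides powers of $\log n$. Passing to subsequences, we may assume that $\alpha_0$ converges. In this subsection $\delta>\delta_{\rm AMP}$ and $\alpha_0\to0$.

On $[0,\pi/2]$ we have $|\varphi'|\le\pi/(2\sqrt\delta)$. This is less than 1, because $\delta_{\rm AMP}>\pi^2/4$. So $\bar\sigma_t$ converges geometrically to the fixed point
$$\sigma_*=\frac{4}{\pi+\sqrt{\pi^2+4\delta-16}}=\frac{\pi}{4\lambda}<\frac\pi4 .$$
In particular $\Pi_t\asymp\lambda^t$.

Fix a small $\varepsilon_0>0$, and let $\tau$ be the first time at which $|\alpha_t|>\varepsilon_0$. We claim that every $t\le\min(\tau,T)$ is regular, with a constant independent of $\varepsilon_0$, and that $\rho_t=\tilde O(n^{-1/2})$.

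Suppose this holds up to the present time. Proposition 1(a) gives
$$(\alpha_{t+1},\sigma_{t+1})=\Psi(\alpha_t,\sigma_t)+\tilde O(n^{-1/2}),\tag{18}$$
and so $|\sigma_t-\bar\sigma_t|\lesssim\varepsilon_0^2$. After a bounded number of steps, $|\alpha_t|$ therefore grows geometrically whenever it exceeds $n^{-1/3}$. Hence $\sum_jf_j\lesssim\sum_j|\alpha_j|^2\lesssim\varepsilon_0^2$. Parts (b) and (c) of Proposition 1 close the induction as in C.1.

The error in (18) may exceed the overlap itself, so the first steps need a finer estimate. Let $t_1=\lceil\sqrt L\rceil$ and
$$X_t=2\langle z,g(\bar\sigma_t\xi_t,y)\rangle.$$

**Lemma 2.** *If $|\alpha_0|\le n^{-0.46}$, then with probability tending to one, for all $t<t_1$,*
$$\alpha_{t+1}=\frac{\pi}{4\bar\sigma_t}\alpha_t+X_t+\tilde O(n^{-3/5}).$$

*Proof.* By (18), $|\alpha_t|\le n^{-0.45}$ and $\sigma_t=\bar\sigma_t+\tilde O(n^{-1/2})$. Proposition 1(b) then gives $s=\bar\sigma_t+\tilde O(n^{-2/5})$, and shows that $\|\check h\|$ and $\max_a|W_a|$ are $\tilde O(n^{-1/5})$.

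Let $b\in\{z,yz\}$. By (13) and Step 2, $\langle b,g^j\rangle=\tilde O(n^{-0.45})$ for $j<t$. The $g^j$ are well conditioned, so
$$\|Rb\|=\tilde O(n^{-0.45}).\tag{19}$$

Apply (12) to $F(p)=\bar z\,(g(p,y)-g(p-w,y))$. By (7), its root mean square is $\tilde O(n^{-1/5})$. This gives
$$\langle z,g^t\rangle=\langle z,g_s(w)\rangle+\langle z,g(s(I-R)\xi_t,y)\rangle+\tilde O(n^{-7/10}).\tag{20}$$

*The first term of (20).* The function $g_s$ is smooth and odd, so
$$|g_s(w)-D_s(y)w|\lesssim y\,(|W|^3+|v|^2).$$
We have $\langle D_s(y)z,\Xi\check h\rangle=\tilde O(n^{-7/10})$ by Step 2. We also have $\langle D_s(y)z,v\rangle=\tilde O(n^{-0.95})$ by (19), since $v=Rv$. The first term is therefore
$$\alpha_t\,\mathbb E[Y^2D_{\bar\sigma_t}(Y)]+\tilde O(n^{-3/5})=\Big(\frac{3\pi}{8\bar\sigma_t}-1\Big)\alpha_t+\tilde O(n^{-3/5}).$$

*The second term of (20).* Let $\xi^\circ_a=((I-R)\xi_t)_a/\sqrt{1-\ell_a}$. Write $\mathrm{ph}(\omega)=\frac{\sqrt\pi}2\omega+k(\omega)$, where $k$ has Hermite degree at least 3.

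By (19) and the bounds on $\ell$ and $s-\bar\sigma_t$, the parts of this term and of $X_t/2$ that are linear in $\xi_t$ differ by $\tilde O(n^{-9/10})$. The remaining difference is $\langle yz,k(\xi^\circ)-k(\xi_t)\rangle$.

In its conditional second moment, the diagonal terms are $\tilde O(\sqrt{\ell_a})/m^2$ and the off-diagonal terms are $\tilde O(|R_{ab}|^3)/m^2$. Since $\sum_{a,b}|R_{ab}|^2\le T$, their sum is $\tilde O(n^{-3/2})$. So the second term is $X_t/2+\tilde O(n^{-3/4})$.

Finally, (14) gives $d_t=\pi/(4\bar\sigma_t)-1+\tilde O(n^{-2/5})$. Substituting these estimates into $\alpha_{t+1}=2(\langle z,g^t\rangle-d_t\alpha_t)$ proves the lemma. ∎

For any $\alpha_0$, define
$$N_n=\sqrt n\sum_{t<t_1}\frac{X_t}{\Pi_{t+1}},\qquad(\hat\alpha_t,\hat\sigma_t)=\Psi^t(\alpha_0+N_n/\sqrt n,\ \sigma_0).$$
The variable $N_n$ is a normalized sum of $m$ i.i.d. circularly symmetric terms with bounded fourth moments. The $X_t$ are uncorrelated, and
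$$\mathbb E[Y^2(Y-\sigma|G|)^2]=2-\tfrac{3\pi}4\sigma+\sigma^2.$$
So $N_n\Rightarrow\mathcal{CN}(0,V)$. The limit has a bounded density, and hence $1/(\sqrt n|\hat\alpha_0|)=O_P(1)$.

We now compare the two trajectories. We begin at time $t_1$ if $|\alpha_0|\le n^{-0.46}$, using Lemma 2, and at time $0$ otherwise. At that time $\alpha_t/\hat\alpha_t\to1$ and $\sigma_t-\hat\sigma_t\to0$, and $\sqrt n|\alpha_t|$ exceeds every power of $L$. From then on the overlap grows geometrically, apart from a bounded number of steps. The errors in (18), divided by $|\alpha_t|$, thus have sum $o(1)$.

Put $a_t=|\log(\alpha_t/\hat\alpha_t)|$ and $b_t=|\sigma_t-\hat\sigma_t|$. As long as $t<\tau$ and both are small, Lemma 1 gives
$$a_{t+1}\le(1+C|\alpha_t|^2)a_t+Cb_t+o_t,\qquad b_{t+1}\le\vartheta b_t+C|\alpha_t|^2a_t+o_t,$$
where $\vartheta<1$ and $\sum_to_t=o(1)$. Apart from these errors, $a_t+Cb_t/(1-\vartheta)$ grows by a factor $1+O(|\alpha_t|^2)$ per step. It therefore remains $o(1)$ up to time $\tau$.

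The summability of $|\hat\alpha_t|^2$ also gives $|\hat\alpha_t|\asymp\lambda^t|\hat\alpha_0|$ for $t\le\tau$. Consequently
$$\tau=\frac{\log(1/|\hat\alpha_0|)}{\log\lambda}+O(1).\tag{21}$$
At time $\tau$ the state lies in a fixed compact subset of $\{0<|\alpha|\le1,\ 0<\sigma\le1\}$. By (SE), this set lies in the basin.

### C.3 Proofs of Theorems 1 and 2

If $\alpha_0$ has a nonzero limit, as is necessarily the case in Theorem 2, set $\tau=0$. In every case we now have three facts at time $\tau$:

- the state is within $o(1)$ of a fixed compact subset of the basin on which $\sigma>0$;
- $\rho_\tau=\tilde O(n^{-1/2})$;
- $\prod_{j<\tau}(1-f_j)\ge1/2$.

For a small $\varepsilon_1>0$, consider the region
$$\mathcal L=\{0<\sigma<\varepsilon_1,\ \Delta<\sigma^{5/4}+n^{-1/4}\sigma\}.$$
By Lemma 1(3) and compactness, SE reaches the open subset $\{0<\sigma<\varepsilon_1,\ \Delta<\sigma^{5/4}\}$ in a bounded number of steps, and it stays there. During these steps $\sigma$ and $1-f$ are bounded below. By Proposition 1, the algorithm follows SE up to $o(1)$ and enters $\mathcal L$.

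At a regular time in $\mathcal L$ we have $e_t\le2n^{-3/10}$. Since $\delta>2$, Lemma 1(3) and Proposition 1(a) show the following:

- the next state is again in $\mathcal L$;
- $\sigma_{t+1}/\sigma_t$ is bounded away from 0 and 1, and tends to $\sqrt{2/\delta}$ as $\sigma_t\to0$ and $n\to\infty$;
- the phase of $\alpha_t$ changes by $o(\sigma_t)$;
- $f_t\lesssim\sigma_t^{1/2}+n^{-1/2}$.

Let $t_2$ be the first time at which $\sigma_t\le n^{-2}$. We check by induction that all times up to $t_2$ are regular.

There are $\Theta(L)$ steps in $\mathcal L$, with implied constants depending only on $\delta$. The $f_t$ are summable, so $\prod_j(1-f_j)$ is bounded below by a constant that does not depend on $K$. We fix $K$ accordingly, and Proposition 1(b) gives the required bound on $\Gamma_t$.

Next choose $\varepsilon$ so small that $1+\varepsilon$, raised to the number of steps in $\mathcal L$, is at most $n^{1/20}$. All but a bounded number of these steps have $M_t\le1+\varepsilon$. Hence $\rho_t=\tilde O(n^{-9/20})\le n^{-2/5}$, which closes the induction.

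At time $t_2$, the pair $(x^t,g^{t-1})$ is within $O(\sigma_{t_2})=O(n^{-2})$ of the circle of solutions. Proposition 2 now gives exact convergence.

For the rate, take $q'\in(\sqrt{2/\delta},q)$. Then $\sigma_t\lesssim q'^{\,t-\tau}$ for $\tau\le t\le t_2$. Since $t_2-\tau\gtrsim L$, the gap between $q'$ and $q$ absorbs the factor $n^{o(1)}$ in Proposition 2. Summing the changes of phase, we obtain
$$\|x^t-e^{\mathrm i\theta}x_*\|\lesssim q^{\,t-\tau}\qquad\text{for all }t\ge\tau.\tag{22}$$
This proves Theorem 2.

By (21), $\tau\le t_n+O_P(1)$, and the iterates are bounded before time $\tau$. This proves Theorem 1(a).

For (b), the two trajectories agree up to $o(1)$ until time $\tau+k$, for each fixed $k$. Afterwards each moves by $O(q^k)$. For the algorithm this follows from (22). For SE it follows from Lemma 1(3) and the fact that $\psi$ preserves phase. Now let $k\to\infty$.

For (c), choose $\varepsilon_0<1-\varepsilon$. The error then exceeds $\varepsilon$ before time $\tau$, and by (22) it falls below $\varepsilon$ a bounded number of steps later. When $\alpha_0=O(n^{-1/2})$, (21) gives $\tau=t_n+O_P(1)$. ∎

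## Appendix D. Proof of Theorem 4

Add the condition $\sigma_j\ge1/K$ to the definition of regularity. Include the noise in $\mathcal F_0$, and condition on $(Z,Y)$ wherever we conditioned on $Z$. Put $\Lambda=1+|z|+|y|+|\Xi\check h|/\sigma$, write $|y|$ for $y$ in all upper bounds, and allow $z$ in the monomials of Step 2.

Because $\sigma\asymp1$, (8) is immediate and the last function in Step 2 is $\tilde O(1)$. The bounds on $\sigma/(|y|+\sigma)$ that we drew from (10) are now trivial. The noise is centered and independent, so (11) is unchanged. In Step 5 the identity becomes
$$\sigma^2\mathbb ED_\sigma(Y)^2=\gamma(0,\sigma)^2-(1-\pi/4)(1+\sigma_w^2).$$
Thus Proposition 1 holds, without its last clause.

(a) We now have $\gamma(0,\sigma)^2\ge1+\sigma_w^2-\pi^2/16$. The multiplier in C.1 becomes $\sqrt{\delta/\delta_w}$, and that proof of (3) applies.

(b) Since $\delta>\delta_w\ge(1+\sigma_w^2)\delta_{\rm AMP}$, the map $\varphi$ is again a contraction of $[0,\pi/2]$ into its interior. The condition $\delta>\delta_w$ says exactly that $\varphi(\pi/4)<\pi/4$, so $\sigma_*<\pi/4$.

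In Lemma 2, the coefficients $\mathbb E[|Z|^2D_\sigma(Y)]$ and $\mathbb ED_\sigma(Y)$ are unchanged. The variance $\mathbb E[|Z|^2(Y-\sigma|G|)^2]$ increases by $\sigma_w^2$. So the argument of C.2 gives (21), and it gives (2) up to time $\tau=t_n+O_P(1)$.

During any bounded number of further steps, $\sigma$ and $1-f$ stay bounded below. Proposition 1 therefore extends (2) over those steps. ∎

## References

Bai, Z. and Silverstein, J. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*

Candès, E., Li, X. and Soltanolkotabi, M. (2015). Phase retrieval via Wirtinger flow. *IEEE Trans. Inf. Theory*.

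Candès, E., Strohmer, T. and Voroninski, V. (2013). PhaseLift. *Comm. Pure Appl. Math.*

Chen, Y., Chi, Y., Fan, J. and Ma, C. (2019). Gradient descent with random initialization. *Math. Program.*

Chen, Y., Shen, Y. and Xu, X. (2026). Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654.

Day, M. (1995). On the exit law from saddle points. *Stochastic Process. Appl.*

Li, G., Fan, W. and Wei, Y. (2023). Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization. arXiv:2302.03682.

Li, G. and Wei, Y. (2022). A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.

Li, Z., Cai, J.-F. and Wei, K. (2020). Toward the optimal construction of a loss function without spurious local minima for solving quadratic equations. *IEEE Trans. Inf. Theory*.

Lu, Y. M. (2021). Householder Dice. *IEEE Trans. Inf. Theory*.

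Ma, J., Xu, J. and Maleki, A. (2018a). Approximate message passing for amplitude based optimization. *ICML*.

Ma, J., Xu, J. and Maleki, A. (2018b). Optimization-based AMP for phase retrieval. arXiv:1801.01170.

Maillard, A., Loureiro, B., Krzakala, F. and Zdeborová, L. (2020). Phase retrieval in high dimensions. arXiv:2006.05228.

Mondelli, M. and Venkataramanan, R. (2021). Approximate message passing with spectral initialization for generalized linear models. *AISTATS*.

Netrapalli, P., Jain, P. and Sanghavi, S. (2013). Phase retrieval using alternating minimization. *NeurIPS*.

Polyak, B. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*

Ranasinghe, K., Takahashi, T. and de Abreu, G. (2026). On the state evolution of approximate message passing with discontinuous denoisers. arXiv:2610.08256.

Rush, C. and Venkataramanan, R. (2018). Finite sample analysis of approximate message passing algorithms. arXiv:1606.01800.

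Sun, J., Qu, Q. and Wright, J. (2018). A geometric analysis of phase retrieval. *Found. Comput. Math.*
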